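\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\usepackage{times}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Worst-Case Algebraic Complexity of Successive Cancellation Decoding of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to an absolute constant factor, the worst-case number of arithmetic operations and comparisons needed to reproduce the decisions of a successive cancellation (SC) decoder. The model is the algebraic computation tree, with arbitrary real likelihood ratios or log-likelihood ratios as inputs. For every nonempty information set that is closed under bitwise domination, no algorithm in this model improves on simplified SC decoding by more than a constant factor. The lower bound covers the exact rule, the min-sum rule, and every check-node rule within a bounded distance of them. For polar codes of length $N$ designed for a nontrivial symmetric channel, the complexity is $\Theta(N\log N)$ at a fixed positive rate below capacity and $\Theta(N\log\log N)$ at a fixed target error probability. The source of the bound is a symmetry: as many as $N^{N/2}$ received vectors can be equivalent on all bit channels at once.
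\end{abstract}

\section{Introduction}\label{sec_intro}

Polar codes, due to Ar{\i}kan \cite{arikan}, achieve the capacity of every binary-input memoryless symmetric (BMS) channel. Their successive cancellation (SC) decoder performs $O(N\log N)$ operations at block length $N$, and a long line of work reduces this cost. The min-sum rule replaces the check-node function by a comparison \cite{leroux}. The simplified SC (SSC) decoder \cite{ssc} skips the subtrees whose bits are all frozen or all unfrozen, and more subtrees are given shortcuts in \cite{sarkis}. Pruned codes with $O(\log\log N)$ operations per information bit are built in \cite{wang_duursma}. For conventional polar codes designed for a fixed error probability, SSC takes at most $(2+o(1))N\log\log N$ serial steps \cite{hashemi}.

The lower bounds that we know of presuppose the structure of the decoder. The energy bounds for SC decoders in \cite{blake} concern circuits that implement the decoding graph, and the $N\log N$ bound in \cite[Prop.~1]{ren} counts the variables of that graph. Neither excludes a different algorithm that reaches the same decisions with $O(N)$ operations.

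Symmetry is a natural place to look for such savings. The outputs of a bit channel fall into classes of equal transition probability \cite{arikan}. Wang and Li \cite{wang_li} enlarged these classes by means of coordinate permutations and counted them for certain bit channels; see also \cite{jiao}. This raises the question of how much computation can be saved at all, by symmetry or by any other means.

In this paper, we answer this question for SC decoding in the algebraic model, and the answer comes from the symmetry itself. We consider equivalence on all bit channels at once. Such a class can contain $N^{N/2}$ vectors, and this forces $\frac12N\log N$ multiplications and divisions on any straight-line program for the $N$ likelihood ratios (Theorem~\ref{thm_soft}). A decoder has an easier task, since it only outputs signs and may branch. Our main result, Theorem~\ref{thm_main}, deals with that task. Call a node $v$ of the decoding tree \emph{mixed} if both frozen and information bits lie below it, let $N_v$ be its length, and put
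\begin{equation}\label{eq_S}
S(\A)=N+\sum_{v\ \mathrm{mixed}}N_v ,
\end{equation}
where $\A$ is the information set. Up to a constant factor, this is the cost of SSC. We prove that, if $\A$ is nonempty and closed under bitwise domination, every algebraic computation tree for the SC decisions has depth at least $S(\A)/2200$. Thus SSC has the optimal order for each such code individually. Polar codes and Reed--Muller codes are included. As far as we know, this is the first superlinear lower bound for SC decoding that makes no assumption on how the arithmetic is organized.

The bound is a worst-case bound for algorithms that use $+,-,\times,\div$ and comparisons. The algorithm must handle all real inputs, as on the Gaussian channel. We make no claim about average cost, about quantized or saturated decoders, about a single finite output alphabet, or about algorithms with $\exp$ and $\log$ as primitives.

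Our method goes back to Yao and Rivest \cite{yao_rivest}, who bounded the depth of linear decision trees by counting the faces of a polyhedron. Grigoriev, Karpinski and Vorobjov \cite{gkv} extended this to algebraic decision trees of bounded degree, for convex polyhedra in $\R^N$ with at least $N^{\Omega(N)}$ faces. Our decision region need not be convex, it is only approximately piecewise linear, and we may have only $(\log N)^{\Theta(N)}$ faces to work with. We therefore prove the two face-counting bounds that we need. The first treats the squared distance to a set as an algebraic function, an idea familiar from the Euclidean distance degree \cite{edd}. The second bounds the number of faces of a Newton polytope through critical values at infinity, in the spirit of \cite{kos}. Other links between Newton polytopes and circuit size are studied in \cite{hy}.

Throughout, $N=2^n$ and $\log$ is to base 2. Bit channels and vector coordinates are indexed by binary strings, and $|v|$ is the length of the string $v$. For vectors, $|\cdot|$ is the Euclidean norm and the exponential acts on each coordinate. The function $\sgn$ takes the values $-1,0,1$.

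Section~\ref{sec_sym} describes the symmetry and the model of computation. Section~\ref{sec_char} shows that the decision region has many edges. Section~\ref{sec_eval} converts edges into operations and proves the main theorem, which Section~\ref{sec_codes} evaluates for polar and Reed--Muller codes. Section~\ref{sec_con} concludes.

\section{Symmetry of SC Decoding}\label{sec_sym}

\subsection{The Decoding Tree}

The generator matrix is $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$ and the frozen bits are zero. The nodes of the decoding tree are the binary strings $v$ with $|v|\le n$, and the children of $v$ are $v0$ and $v1$. Bit channel $i$ is the leaf that spells $i-1$ in binary, and $\A$ is a set of leaves. A node $v$ of depth $\ell=|v|$ receives a vector $y$ of $N_v=2^{n-\ell}$ log-likelihood ratios (LLRs). Its coordinates are indexed by the strings $k=(k_{\ell+1},\dots,k_n)$. The root receives the channel LLRs. The exact and min-sum check-node rules are
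\begin{align}
f(a,b)&=\ln\frac{1+e^{a+b}}{e^a+e^b},\\
\bar f(a,b)&=\sgn(a)\sgn(b)\min(|a|,|b|).
\end{align}
They satisfy $|f-\bar f|\le\ln2$.

Node $v$ sends the values $f(y_{0k},y_{1k})$ to $v0$ and gets back a codeword $x'$. It then sends the values $(-1)^{x'_k}y_{0k}+y_{1k}$ to $v1$, gets back $x''$, and returns $(x'\oplus x'',x'')$. A leaf decides $1$ if it is in $\A$ and its value is negative, and decides $0$ otherwise. We call the computation on one pair $(y_{0k},y_{1k})$ a \emph{butterfly}.

A node is \emph{rate-0} if no leaf below it is in $\A$, \emph{rate-1} if all are, and mixed otherwise. The set $\A$ is \emph{monotone} if changing a 0 into a 1 in a string of $\A$ always gives a string of $\A$. For monotone $\A$, a node $v$ is rate-1 exactly when its leftmost leaf $v0\cdots0$ is in $\A$.

We will use three standard facts \cite[Chs.~7--8]{bcs}. In the last two, additions and multiplications by constants are not counted.
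\begin{itemize}
\item \emph{B\'ezout's inequality.} A variety of degree $D$ meets an affine subspace in at most $D$ isolated points. The image of a polynomial map $\C^m\to\C^{m+1}$ of degree at most $e$ lies in a hypersurface of degree at most $e^m$.
\item \emph{Strassen's degree bound} \cite{strassen}. If a rational map can be computed with $L$ multiplications and divisions, then the closures of its graph and of its image have degree at most $2^L$.
\item \emph{The Baur--Strassen theorem} \cite{baur}. If a rational function can be computed with $L$ multiplications and divisions, then it can be computed together with all its first partial derivatives with $3L$.
\end{itemize}

\subsection{Equivalence on All Bit Channels}

Let $\Lambda_s(y)$ be the exact LLR at leaf $s$ when all earlier bits are zero. The two inputs of a butterfly can be exchanged without changing its outputs, and the next theorem shows that all these exchanges can be made independently.

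\begin{theorem}\label{thm_soft}
There are $N^{N/2}$ vectors $y\in\R^N$ with the same values $\Lambda_s(y)$ for all $s$. Every straight-line program that computes the $N$ likelihood ratios $e^{\Lambda_s(y)}$ from $e^y$ has at least $\frac12N\log N$ multiplications and divisions, and $N\log N$ suffice.
\end{theorem}
\begin{IEEEproof}
Let $\alpha,\beta>0$. The equations $f(a,b)=\alpha$ and $a+b=\beta$ say that $e^a,e^b$ are the roots of
\[
X^2-(1+e^\beta)e^{-\alpha}X+e^\beta .
\]
If $\cosh(\beta/2)>e^\alpha$, the roots are positive and distinct, so there are two real solutions $(a,b)$. Both have $a,b\ge\alpha$. At both, the Jacobian determinant $(e^b-e^a)/(e^a+e^b)$ of the butterfly is nonzero.

We claim that for every $t>0$ some vector of leaf values has $N^{N/2}$ preimages in $(t,\infty)^N$, each with nonzero Jacobian. This is clear for $N=1$. For the induction step, apply the claim to the left child with the same $t$, and let $\alpha$ be the largest coordinate of the preimages obtained. Apply it to the right child with a bound $t'$ such that $\cosh(t'/2)>e^\alpha$. Each pair of preimages lifts to the root in $2^{N/2}$ ways. The total is $2^{N/2}(N/2)^{N/2}=N^{N/2}$.

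These preimages give isolated points in a fiber of the rational map $e^y\mapsto(e^{\Lambda_s(y)})_s$. The lower bound follows from the degree bound and B\'ezout's inequality. For the upper bound, each of the $\frac12N\log N$ butterflies takes one multiplication and one division.
\end{IEEEproof}

To compare with \cite{wang_li}, let $\mathcal{Y}$ consist of the coordinates of these vectors and their negatives. Take the symmetric channel whose output $a\in\mathcal{Y}$ has LLR $a$ and is uniform under a uniform input. The sum $W_N^{(1)}(y|0)+W_N^{(1)}(y|1)$ is then constant, and
\[
W_N^{(i)}(y,0_1^{i-1}|0)=\sum_{u\in\{0,1\}}W_N^{(i+1)}(y,0_1^{i}|u).
\]
So the $\Lambda_s(y)$ determine every $W_N^{(i)}(y,0_1^{i-1}|0)$, and our vectors are probability equivalent on every bit channel in the sense of \cite{wang_li}. The permutations to which \cite[Thm.~1]{wang_li} applies for every $i$ explain only a small part of this. They preserve a complete flag in $\mathbb{F}_2^N$, so they form a 2-group, whose order is at most $2^{N-1}$.

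\subsection{Decoders and the Model of Computation}

From now on we work with the min-sum butterfly. For a vector $y$ at a node, put
\begin{equation}
y^-_k=\bar f(y_{0k},y_{1k}),\qquad y^+_k=y_{0k}+y_{1k}.
\end{equation}
At a leaf $v$, let $\Gamma_v(y)=y$ if $v\in\A$ and $\Gamma_v(y)=+\infty$ otherwise. At the other nodes, let
\begin{equation}\label{eq_gamma}
\Gamma_v(y)=\min\{\Gamma_{v0}(y^-),\ \Gamma_{v1}(y^+)\}.
\end{equation}
We write $\Gamma$ for the function at the root. It is the least min-sum LLR of an information bit when all earlier bits are zero. It is continuous, and $\Gamma(ty)=t\Gamma(y)$ for $t>0$.

\begin{definition}\label{def_type}
A decoder on $\R^N$ is of \emph{SC type} for $\A$ if there is a finite $B\ge0$ such that it outputs the zero word whenever $\Gamma(y)>B$, and a nonzero word whenever $\Gamma(y)<-B$.
\end{definition}

The number $B$ may depend on the decoder and on $N$. Consider SC decoding with any check-node rule that differs from $\bar f$ by at most $\beta$. Since $\bar f$ is 1-Lipschitz in the maximum norm, the errors at depth $\ell$ are at most $(2^\ell-1)\beta$. The decoder is therefore of SC type with $B=N\beta$, however ties are broken. This includes the exact, min-sum and offset min-sum decoders.

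An \emph{algebraic computation tree} \cite{benor} is a finite tree with two kinds of internal vertices. An arithmetic vertex applies one of $+,-,\times,\div$ to two operands. A test vertex branches three ways on the sign of one operand. An operand is an input, a real constant, or a value computed earlier on the path. Each root-to-leaf path ends with an output word, and no input may cause a division by zero. The depth $T$ is the worst-case number of operations, and there are at most $3^T$ paths. The input is either $y\in\R^N$ (\emph{LLR form}) or $w=e^y$ (\emph{likelihood-ratio form}). Operations on bits and table look-ups are free in this model, which only strengthens a lower bound.

\section{Characterization of the Decision Region}\label{sec_char}

In this section $\A$ is monotone. We study the boundary of the region $\{\Gamma\ge0\}$.

\begin{definition}\label{def_edge}
A finite set $\cL$ of linear forms \emph{describes} $\Gamma_v$ at a point $p$ if
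\begin{enumerate}
\item $\min_{\lambda\in\cL}\lambda(p)=0$;
\item $\sgn\Gamma_v(y)=\sgn\min_{\lambda\in\cL}\lambda(y)$ for all $y$ near $p$;
\item $p$ is a limit of points at which $\Gamma_v>0$.
\end{enumerate}
The forms that vanish at $p$ are called \emph{tight}. When $v$ is the root, their common kernel is called an \emph{edge} of $\Gamma$.
\end{definition}

An edge is a linear subspace containing $p$, and it may have any dimension. Near $p$, the set $\{\Gamma\ge0\}$ coincides with the convex cone on which all tight forms are nonnegative, and $\{\Gamma>0\}$ coincides with the nonempty interior of this cone. We will show that exchanges inside butterflies produce many different edges.

The \emph{height} $h(v)$ is the largest number of mixed nodes on a downward path from $v$. It is zero if $v$ is not mixed, and $h(v)\le n-|v|$.

\begin{lemma}\label{lem_sign}
Let $y$ be a vector at node $v$.
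\begin{enumerate}
\item If all $y_k>0$, then $\Gamma_v(y)>0$.
\item If $v$ is rate-1, then $\sgn\Gamma_v(y)=\sgn\min_ky_k$.
\item Let $v$ not be rate-1, and let $h(v)\le j\le n-|v|$. If $y\ge0$, and $y_k>0$ whenever $k$ does not begin with $j$ zeros, then $\Gamma_v(y)>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The numbers $\min\{\bar f(a,b),a+b\}$ and $\min\{a,b\}$ have the same sign. Parts 1 and 2 follow by induction. Part 3 is trivial for a rate-0 node. If $v$ is mixed, then $j\ge1$ and $y^+>0$. By monotonicity $v0$ is not rate-1, and $y^-$ satisfies the hypothesis at $v0$ with $j-1$. We conclude by induction on $j$.
\end{IEEEproof}

The next lemma finds a boundary point with few negative coordinates, near which the boundary depends on at least half of the coordinates.

\begin{lemma}\label{lem_seed}
Let $v$ be mixed, of depth $\ell$ and height $h$. There are a point $p$ and a set $\cL$ describing $\Gamma_v$ at $p$ such that:
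\begin{enumerate}
\item $p_k<0$ if $k$ begins with $h$ zeros, and $p_k>0$ otherwise;
\item all forms in $\cL$ are tight and have nonnegative coefficients;
\item each coordinate $k$ with $k_{\ell+h}=1$ has a positive coefficient in some form.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $h=1$, then $v0$ is rate-0 and $v1$ is rate-1. By Lemma~\ref{lem_sign} we can take $(p_{0k},p_{1k})=(-1,1)$ and the forms $y_{0k}+y_{1k}$. If $h>1$, some child has height $h-1$. Let $q$ and $\cL'$ be its point and its forms.

Suppose that this child is $v0$. Put
\[
(p_{0k},p_{1k})=\begin{cases}(q_k,q_k),&q_k>0,\\(q_k,2|q_k|),&q_k<0.\end{cases}
\]
Then $p^-=q$ and $p^+>0$, so $\Gamma_v(y)$ has the sign of $\Gamma_{v0}(y^-)$ near $p$. There, $y^-_k=\min(y_{0k},y_{1k})$ if $q_k>0$, and $y^-_k=y_{0k}$ if $q_k<0$. In each $\lambda\in\cL'$, replace the $k$th variable by $y_{0k}$ if $q_k<0$, and by either $y_{0k}$ or $y_{1k}$ if $q_k>0$, in all possible ways. The coefficients are nonnegative, so the minimum of the resulting forms is $\lambda(y^-)$ near $p$. Let $\cL$ consist of all these forms. Property 3 holds because $k_{\ell+h}=1$ implies $q_k>0$.

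Suppose instead that the child is $v1$. Put
\[
(p_{0k},p_{1k})=\begin{cases}(q_k/2,q_k/2),&q_k>0,\\(q_k-\epsilon,\epsilon),&q_k<0.\end{cases}
\]
Then $p^+=q$, and $p^-_k$ is $q_k/2$ or $-\epsilon$, respectively. The node $v0$ is not rate-1 and has height at most $h-1$. By part 3 of Lemma~\ref{lem_sign} and continuity, $\Gamma_{v0}(p^-)>0$ for small $\epsilon>0$. Let $\cL$ consist of the forms $\lambda(y^+)$ with $\lambda\in\cL'$.

In both cases properties 1--3 are inherited from the child. The formula for $p$, applied to points near $q$ at which the child's function is positive, gives points near $p$ with $\Gamma_v>0$. Hence $\cL$ describes $\Gamma_v$ at $p$.
\end{IEEEproof}

We now combine such points. A negative input can make a butterfly decreasing in one of its variables, so we confine the negative coordinates to a small set of positions.

Call $v$ \emph{tall} if $h(v)\ge|v|+3$. The parent of a tall node is tall. A \emph{fork} is a node with two tall children. A position $k=(k_{\ell+1},\dots,k_n)$ at depth $\ell$ is \emph{clean} if there is no $j$ with $\ell\le j\le(n-3)/2$ and
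\[
k_{j+1}=k_{j+2}=\dots=k_{2j+3}=0 .
\]
At each depth, the fraction of positions that are not clean is at most $\sum_{j\ge0}2^{-j-3}=1/4$. If $0k$ or $1k$ is clean, then $k$ is clean at the next depth.

\begin{lemma}\label{lem_tall}
For each tall node $v$ there are a finite set $\cP_v$ of points, a finite set $\cL_v$ of linear forms, and an index $m_v$ with $|v|<m_v\le n$, such that:
\begin{itemize}
\item[(a)] $\cL_v$ describes $\Gamma_v$ at every point of $\cP_v$;
\item[(b)] the points have a common sign pattern, with no zeros, that is positive at the clean positions;
\item[(c)] the forms have nonnegative coefficients at the clean positions;
\item[(d)] for each $p\in\cP_v$ and each clean $k$ with $k_{m_v}=1$, some form tight at $p$ has a positive coefficient at $k$;
\item[(e)] different points have different sets of tight forms;
\item[(f)] $\log|\cP_v|\ge\frac18\sum_uN_u$, where $u$ runs over the forks in the subtree of $v$, including $v$.
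\end{itemize}
\end{lemma}
\begin{IEEEproof}
We use induction from the bottom of the tree. In Cases 2--4, condition 3 of Definition~\ref{def_edge} follows as before, by applying the formula for $p$ to nearby points of the children.

\emph{Case 1: no child is tall.} Take the single point and the forms of Lemma~\ref{lem_seed}, with $m_v=|v|+h(v)$. A negative position begins with at least $|v|+3$ zeros, so it is not clean.

\emph{Case 2: only $v1$ is tall.} For $q\in\cP_{v1}$, put $p_{0k}=p_{1k}=q_k/2$. Then $p^+=q$ and $p^->0$. Take the forms $\lambda(y^+)$ with $\lambda\in\cL_{v1}$, and $m_v=m_{v1}$. All properties are inherited.

\emph{Case 3: only $v0$ is tall.} For $q\in\cP_{v0}$, put $(p_{0k},p_{1k})=(q_k,q_k)$ if $k$ is clean, and $(q_k,2|q_k|)$ otherwise. Then $p^-=q$ and $p^+>0$. In each $\lambda\in\cL_{v0}$, replace the $k$th variable by either $y_{0k}$ or $y_{1k}$ if $k$ is clean, and by $y_{0k}$ otherwise, in all possible ways. By (c), the minimum of the resulting forms is $\lambda(y^-)$ near $p$. Each of them takes the value $\lambda(q)$ at $p$. With these forms and $m_v=m_{v0}$, all properties are inherited.

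\emph{Case 4: $v$ is a fork.} Properties (a)--(f) are unchanged when a set of points is multiplied by a positive constant. We may thus assume that $|r_k|>2|q_k|$ for all $q\in\cP_{v0}$, $r\in\cP_{v1}$ and $k$. Let $\varepsilon_k=\sgn r_k$, which does not depend on $r$, and put
\[
a_k=\varepsilon_kq_k,\qquad b_k=r_k-\varepsilon_kq_k .
\]
Then $|b_k|>|a_k|$ and $\sgn b_k=\varepsilon_k$. Hence $\bar f(a_k,b_k)=q_k$ and $a_k+b_k=r_k$. For clean $k$ we have $\varepsilon_k=1$ and $b_k>a_k>0$.

Let $J$ be the set of clean positions $k$ at depth $|v|+1$ with $k_{m_{v0}}=1$. Then
\[
|J|\ge\Big(\frac12-\frac14\Big)\frac{N_v}{2}=\frac{N_v}{8}.
\]
For each subset $\sigma\subseteq J$, define $p=p(q,r,\sigma)$ by
\[
(p_{0k},p_{1k})=\begin{cases}(b_k,a_k),&k\in\sigma,\\(a_k,b_k),&k\notin\sigma.\end{cases}
\]
Thus $p^-=q$ and $p^+=r$ for every $\sigma$. Let $\cP_v$ consist of all these points. This gives (b) and (f).

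For $\lambda\in\cL_{v0}$ with coefficients $\lambda_k$, and for $\tau\subseteq J$, put
\[
\lambda^\tau(y)=\sum_{k\in\tau}\lambda_ky_{1k}+\sum_{k\notin\tau}\lambda_k\varepsilon_ky_{0k}.
\]
Let $\cL_v$ consist of all $\lambda^\tau$ and all forms $\mu(y^+)$ with $\mu\in\cL_{v1}$. Property (c) is clear. The forms $\mu(y^+)$ give (d) with $m_v=m_{v1}$. Near $p$ we have $y^-_k=\min(y_{0k},y_{1k})$ for $k\in J$, and $y^-_k=\varepsilon_ky_{0k}$ for $k\notin J$. So $\min_\tau\lambda^\tau(y)=\lambda(y^-)$ there, and (a) follows from (\ref{eq_gamma}).

To prove (e), we recover $(q,r,\sigma)$ from the forms that are tight at $p$. The forms $\mu(y^+)$ determine $r$. Next,
\begin{equation}\label{eq_tau}
\lambda^\tau(p)=\lambda(q)+\sum_{k\in\tau\triangle\sigma}\lambda_k(b_k-a_k),
\end{equation}
and all terms on the right are nonnegative. Hence $\lambda$ is tight at $q$ exactly when some $\lambda^\tau$ is tight at $p$. This determines $q$. Finally, let $\tau\ne\sigma$ and choose $k\in\tau\triangle\sigma$. By (d), some $\lambda$ tight at $q$ has $\lambda_k>0$, and then $\lambda^\tau(p)>0$ by (\ref{eq_tau}). So $\sigma$ is the only $\tau$ for which $\lambda^\tau(p)=0$ holds for every $\lambda$ tight at $q$.
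\end{IEEEproof}

\begin{theorem}\label{thm_edges}
If $\A$ is monotone and $S(\A)>7N$, then $\Gamma$ has at least $2^{(S(\A)-7N)/32}$ edges.
\end{theorem}
\begin{IEEEproof}
Suppose that a root-to-leaf path has $j$ tall nodes. Its node of depth $j$ is not tall, so that node has height at most $j+2$. The path therefore has at most $2j+2$ mixed nodes. Summing over the $N$ leaves gives
\[
\sum_{v\ \mathrm{mixed}}N_v\le2N+2\sum_{v\ \mathrm{tall}}N_v .
\]
The tall nodes split into downward chains, each starting at the root or at a child of a fork. The lengths $N_v$ halve along a chain, so
\[
\sum_{v\ \mathrm{tall}}N_v\le2N+2\sum_{v\ \mathrm{fork}}N_v .
\]
Hence $S(\A)\le7N+4\sum_{v\ \mathrm{fork}}N_v$. In particular there is a fork, and the root is tall.

By (f), Lemma~\ref{lem_tall} gives at least $2^{(S(\A)-7N)/32}$ points at the root. If a form is tight at $p$ and not at $p'$, then $p'$ lies in its own edge and not in the edge at $p$. By (e), the edges are all different.
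\end{IEEEproof}

\section{Evaluation of the Number of Operations}\label{sec_eval}

We now show that a shallow computation tree allows only a few edges. The two input forms need different arguments. In both, the input $y$ is scaled by a large factor, which removes the margin $B$. A path is called \emph{accepting} if some input follows it and its output is the zero word.

\subsection{Inputs in LLR Form}

Say that a real function $\varphi$ has \emph{degree at most $D$} on a set $U\subseteq\R^m$ if some nonzero real polynomial $P$ of total degree at most $D$ satisfies $P(c,\varphi(c))=0$ for all $c\in U$. This property passes to pointwise limits of sequences. Indeed, we can normalize the coefficient vectors of the polynomials and take a convergent subsequence.

\begin{lemma}\label{lem_dist}
Let $X\subseteq\R^N$ be the nonempty set of inputs on which a tree of depth $T$ outputs the zero word. Then $\dist(c,X)^2$ has degree at most $3^T10^{N+T}$ on $\R^N$.
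\end{lemma}
\begin{IEEEproof}
Fix an accepting path $\pi$, followed by the inputs in $X_\pi$. As in \cite{benor}, introduce one variable $\xi_i$ and one equation for each vertex of the path. An arithmetic vertex with operands $a,b$ gives $\xi_i=a\pm b$, $\xi_i=ab$ or $\xi_ib=a$. A test of $a$ gives $a=0$, $a\xi_i^2=1$ or $a\xi_i^2=-1$, according to the branch taken. Write the equations with right side zero, and let $Q(y,\xi)$ be the sum of the squares of the left sides. Then $\deg Q\le6$. Since no input causes a division by zero, $X_\pi$ is the projection of $\{Q=0\}$.

For $\kappa,\epsilon>0$, define
\[
\varphi(c,z)=\min_{y,\xi}\big\{|y-c|^2+\epsilon|\xi-z|^2+\kappa Q(y,\xi)\big\}.
\]
The minimum is attained, and at a minimizer
\[
c=y+\frac\kappa2\nabla_yQ,\qquad z=\xi+\frac\kappa{2\epsilon}\nabla_\xi Q .
\]
Thus $(c,z,\varphi(c,z))$ lies in the image of a polynomial map of degree at most $10$ in the variables $(y,\xi)$. There are at most $N+T$ variables, and the target has one more dimension. By B\'ezout's inequality, $\varphi$ has degree at most $10^{N+T}$. (If the equation is complex, take its real or imaginary part.)

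As $\kappa\to\infty$, $\varphi$ tends to the minimum of $|y-c|^2+\epsilon|\xi-z|^2$ over $\{Q=0\}$. As $\epsilon\to0$, this in turn tends to $\dist(c,X_\pi)^2$. The degree bound passes to both limits. Fix a value of $z$ for which the resulting polynomial is not identically zero. We get an equation of degree at most $10^{N+T}$ for $\dist(c,X_\pi)^2$.

Finally, $\dist(c,X)$ is the least of the numbers $\dist(c,X_\pi)$. Multiply the equations of the at most $3^T$ accepting paths.
\end{IEEEproof}

\begin{theorem}\label{thm_llr}
If a tree of depth $T$ in LLR form computes a decoder of SC type for a nonempty $\A$, then $\Gamma$ has at most $3^T10^{N+T}$ edges.
\end{theorem}
\begin{IEEEproof}
Let $X$ be as in Lemma~\ref{lem_dist}, and let $X_t=\{y:ty\in X\}$. Then
\[
\{\Gamma>B/t\}\subseteq X_t\subseteq\{\Gamma\ge-B/t\}.
\]
By continuity of $\Gamma$, every limit value of $\dist(c,X_t)$ as $t\to\infty$ lies between $\dist(c,\{\Gamma\ge0\})$ and $\dist(c,\{\Gamma>0\})$.

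Let $E$ be an edge at $p$, and let $\nu_1,\dots,\nu_m$ be the coefficient vectors of the tight forms. They span $E^\perp$. Hence the points
\[
c=e-\sum_j\alpha_j\nu_j,\qquad e\in E,\quad\alpha_j>0,
\]
that are sufficiently close to $p$ form a nonempty open set $U_E$. For such $c$, and any $y$ with all $\nu_j\cdot y\ge0$,
\[
|y-c|^2=|y-e|^2+2\sum_j\alpha_j\,\nu_j\cdot y+|e-c|^2\ge|e-c|^2 .
\]
Since $c$ is close to $p$, the point $e$ is a nearest point of $\{\Gamma\ge0\}$ to $c$. It is also a limit of points with $\Gamma>0$, and it is the orthogonal projection of $c$ on $E$. Therefore
\[
\dist(c,X_t)^2\to d_E(c):=\dist(c,E)^2\qquad(c\in U_E).
\]

Scaling does not affect the degree in Lemma~\ref{lem_dist}. Passing to the limit on the union of the sets $U_E$, we obtain one nonzero polynomial $P(c,d)$ of degree at most $3^T10^{N+T}$ with $P(c,d_E(c))=0$ on $U_E$ for every edge $E$. Each $d_E$ is a polynomial, so this equation holds identically. Different edges give different polynomials $d_E$. They are roots of $P$, viewed as a polynomial in $d$ over the field $\R(c)$, and the bound follows.
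\end{IEEEproof}

\subsection{Inputs in Likelihood-Ratio Form}

The Newton polytope of a nonzero polynomial is the convex hull of its exponent vectors. Its normal fan partitions the vectors $y\in\R^N$ according to the face on which the linear function $\beta\mapsto y\cdot\beta$ is maximal. The closed cones of this fan correspond one-to-one to the nonempty faces. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem_newton}
If a nonzero polynomial in $N$ variables can be computed with $L$ multiplications and divisions, then its Newton polytope has at most $2^{9L+10N}$ nonempty faces.
\end{lemma}

\begin{theorem}\label{thm_lr}
If a tree of depth $T$ in likelihood-ratio form computes a decoder of SC type for a nonempty $\A$, then $\Gamma$ has at most $3^T2^{45T+10N}$ edges.
\end{theorem}
\begin{IEEEproof}
Fix an accepting path $\pi$. Carry each computed value as a numerator and a denominator in $\R[w]$, without cancellation. This takes at most three multiplications per vertex. Let $H_\pi$ be the product of all these polynomials that are not identically zero. It can be computed with $5T$ multiplications. Let $\mathcal{N}_\pi$ be the normal fan of its Newton polytope.

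Let $C$ be a full-dimensional cone of $\mathcal{N}_\pi$. The Newton polytope of a product is the Minkowski sum of those of the factors. So for $y$ in the interior of $C$, each factor has a unique exponent $\beta$ that maximizes $y\cdot\beta$, and this exponent does not depend on $y$. For large $t$, the sign of the factor at $w=e^{ty}$ is the sign of the corresponding coefficient. These signs decide whether $w$ follows $\pi$.

Suppose that, for one interior point $y$ of $C$, the input $e^{ty}$ follows $\pi$ for arbitrarily large $t$. Then the same holds for every interior point, and we call $C$ accepting. In that case $t\Gamma(y)\ge-B$ for arbitrarily large $t$, and so $C\subseteq\{\Gamma\ge0\}$.

Conversely, let $\Gamma(y)>0$, and let $y$ be interior to a full-dimensional cone of each fan. For large $t$ the input $e^{ty}$ gives the zero word. Some accepting path is followed for arbitrarily large $t$, so $y$ lies in an accepting cone. Such points are dense in $\{\Gamma>0\}$. Hence the finitely many accepting cones cover the closure of $\{\Gamma>0\}$.

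We finish as in \cite{yao_rivest}. Let $E$ be an edge at $p$. Choose $p'\in E$ near $p$ that avoids the linear span of every cone, in any of the fans, whose span does not contain $E$. This excludes only finitely many proper subspaces of $E$. The point $p'$ is in the closure of $\{\Gamma>0\}$. It therefore lies in the relative interior of a face $C'$ of an accepting cone, and the span of $C'$ contains $E$.

If $z$ is in this span, then $p'\pm\epsilon z\in C'\subseteq\{\Gamma\ge0\}$ for small $\epsilon$. So all tight forms vanish at $z$, which means that $z\in E$. Thus every edge is the span of a cone of some $\mathcal{N}_\pi$. Apply Lemma~\ref{lem_newton} with $L=5T$ to each of the at most $3^T$ paths.
\end{IEEEproof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm_main}
Let $\A$ be nonempty and monotone. Every algebraic computation tree, in either input form, that computes a decoder of SC type for $\A$ has depth
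\begin{equation}
T\ge S(\A)/2200 .
\end{equation}
Conversely, the exact SC decoder in likelihood-ratio form and the min-sum SC decoder in LLR form are computed by trees of depth at most $3S(\A)$.
\end{theorem}
\begin{IEEEproof}
Take $y$ with large positive coordinates, so that the output is the zero word. The leaf $1\cdots1$ is in $\A$, so $\Gamma(y)\le\sum_ky_k$. Making any single coordinate very negative must therefore change the output. Hence the path of $y$ reads all the inputs, and $N\le2T$.

If $S(\A)\le7N$, we are done. Otherwise Theorems~\ref{thm_edges}, \ref{thm_llr} and~\ref{thm_lr} give, in either form,
\[
\frac{S(\A)-7N}{32}\le47T+10N\le67T .
\]
Thus $S(\A)\le14T+2144T<2200T$.

The upper bound is the SSC decoder of \cite{ssc}. A butterfly takes at most six operations in either case, so a mixed node costs at most $3N_v$. A rate-0 node costs nothing.

At a rate-1 node, the decisions depend only on the signs of the LLRs, and the returned codeword $x$ satisfies $(-1)^{x_k}y_k\ge0$. This follows by induction, even when some LLRs are zero. Indeed, the statement for the left child shows that $(-1)^{x'_k}y_{0k}$ and $y_{1k}$ never have opposite signs. The sign of their sum is thus determined, and the statement for the right child finishes the step. Finding the signs at all maximal rate-1 nodes costs at most $2N$ operations.
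\end{IEEEproof}

The proof uses large LLRs. For the min-sum decoder this is immaterial, because its decisions are invariant under scaling. A tree that is only required to work on $[-1,1]^N$ can be preceded by a division of all inputs by $1+|y|^2$, at a cost of $O(N)$ operations.

\section{Results for Polar and Reed--Muller Codes}\label{sec_codes}

It remains to evaluate $S(\A)$. Let $W$ be a BMS channel whose Bhattacharyya parameter satisfies $0<Z(W)<1$, and let $I(W)$ be its capacity. Let $Z_v$ be the Bhattacharyya parameter of the channel at node $v$. By \cite{arikan},
\begin{equation}\label{eq_z}
Z_{v1}=Z_v^2,\qquad Z_v\le Z_{v0}\le2Z_v .
\end{equation}
The channel at $v0$ is degraded with respect to the one at $v1$, and both polar transforms preserve degradation \cite{tal_vardy}. Hence the set
\[
\A_\delta=\{s\in\{0,1\}^n:Z_s\le\delta\}
\]
is monotone. So is the set of the $K$ leaves with the smallest $Z_s$, when ties are resolved in favor of the larger index.

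\begin{theorem}\label{thm_polar}
Let $N\ge4$ and $0<\delta\le1/N$. Every nonempty $\A\subseteq\A_\delta$ satisfies
\begin{equation}\label{eq_low}
S(\A)\ge|\A|\log\frac{\ln\delta}{\ln Z(W)} .
\end{equation}
Moreover, $S(\A_\delta)\le C_0N\log\log(1/\delta)$ for an absolute constant $C_0$.
\end{theorem}
\begin{IEEEproof}
By (\ref{eq_z}), the leftmost leaf below a node of depth $\ell$ has parameter at least $Z(W)^{2^\ell}$. If $2^\ell<\ln\delta/\ln Z(W)$, this leaf is frozen. So the ancestors of an information leaf at all these depths are mixed. Since $\sum_{v\ \mathrm{mixed}}N_v$ counts the pairs of a leaf and a mixed ancestor, (\ref{eq_low}) follows.

For the upper bound we follow \cite{hashemi}. Lemma~1 of that paper, with its parameters fixed, gives absolute constants $a,b,C_1>0$ with the following property. For every $\ell\ge1$, at most a fraction $C_12^{-b\ell}$ of the nodes of depth $\ell$ have
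\[
2^{-2^{a\ell}}\le Z_v\le1-2^{-2^{a\ell}} .
\]
Let $2^{a\ell}\ge2\log(1/\delta)$, so that $2^{-2^{a\ell}}\le\delta^2\le\delta/N$. If $Z_v<\delta/N$, then $v$ is rate-1 by (\ref{eq_z}). If $Z_v>1-\delta/N$, every leaf below $v$ has parameter at least $Z_v^N>1-\delta>\delta$, so $v$ is rate-0. Such a depth $\ell$ thus contributes at most $C_12^{-b\ell}N$ to $S(\A_\delta)$. There are $O(\log\log(1/\delta))$ smaller depths, and each contributes at most $N$.
\end{IEEEproof}

In the corollaries, the \emph{complexity} of a code is the least depth of a tree, in either input form, for a decoder of SC type. By Theorem~\ref{thm_main}, exact SC in likelihood-ratio form and min-sum SC in LLR form have the same order of complexity.

\begin{corollary}\label{cor_polar}
Fix a BMS channel $W$ with $0<Z(W)<1$, and let $N\to\infty$.
\begin{enumerate}
\item For fixed $0<R<I(W)$, the polar code on the $\lfloor RN\rfloor$ best bit channels has complexity $\Theta(N\log N)$.
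\item For a fixed target error probability $0<p_e<1$, the polar code with information set $\A_{p_e/N}$ has complexity $\Theta(N\log\log N)$.
\item For fixed $0<\gamma<1/2$ and any $\delta$ with $2^{-N^\gamma}\le\delta\le1/N$, the polar code with information set $\A_\delta$ has complexity $\Theta(N\log\log(1/\delta))$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For $0<\gamma<1/2$, the fraction of leaves with $Z_s\le2^{-N^\gamma}$ tends to $I(W)>0$ \cite{arikan_telatar}. Part 3 then follows from Theorems~\ref{thm_main} and~\ref{thm_polar}, and part 2 is a special case. In part 1, the information set lies in $\A_\delta$ with $\delta=2^{-N^{1/3}}$ for large $N$. Use (\ref{eq_low}) and the trivial bound $S(\A)\le N+N\log N$.
\end{IEEEproof}

\begin{corollary}\label{cor_rm}
A code with a monotone information set, dimension $K\ge1$ and minimum distance $d$ has complexity at least $(K\log d)/2200$. Reed--Muller codes with rate bounded away from $0$ and $1$ have complexity $\Theta(N\log N)$.
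\end{corollary}
\begin{IEEEproof}
If a node of depth $\ell$ is rate-1, the generator row of its leftmost leaf is a codeword of weight at most $2^\ell$. Hence each information leaf has at least $\log d$ mixed ancestors, and $S(\A)\ge K\log d$. The Reed--Muller codes in the statement have $\log d=n/2-O(\sqrt n)$.
\end{IEEEproof}

\section{Conclusion}\label{sec_con}

In this paper, we showed that the symmetry of the butterfly sets a lower limit on the cost of SC decoding. For every nonempty monotone information set, the worst-case algebraic complexity of the SC decisions equals the cost of SSC up to an absolute constant factor. In this model, no shortcut that preserves the decisions on all real inputs can change the order of that cost. We have not tried to optimize the constant. The average cost over the channel noise, the cost at finite precision, and the dependence on the list size in list decoding are left open.

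\appendix[Proof of Lemma~\ref{lem_newton}]

Let $H=\sum_\beta\eta_\beta w^\beta$ be the polynomial. Write $\theta_k=w_k\,\partial/\partial w_k$ and $\theta=(\theta_1,\dots,\theta_N)$. For a nonempty face $\Phi$ of the Newton polytope, let $H_\Phi$ be the sum of the terms with $\beta\in\Phi$. Put
\[
g=\frac{\theta H}{H},\qquad g_\Phi=\frac{\theta H_\Phi}{H_\Phi},
\]
as rational maps on the torus $(\C^*)^N$. We will construct a function that is cheap to compute and has a different limiting critical value for each face.

\emph{Step 1: the image of $g_\Phi$.} Each value of $g_\Phi$ is an affine combination of exponents in $\Phi$. It lies in the complex affine hull $V_\Phi$ of $\Phi$. We claim that the image contains a nonempty Zariski open subset of $V_\Phi$.

Let $m=\dim\Phi$, let $\hat\beta$ be the column vector $(1,\beta)$, and put
\[
M=\sum_{\beta\in\Phi}\eta_\beta w^\beta\hat\beta\hat\beta^{\mathsf T}.
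\]
The top left entry of $M$ is $H_\Phi$. Its Schur complement is $H_\Phi$ times the matrix $(\theta_jg_{\Phi,k})_{j,k}$. So it suffices to show that $M$ has rank at least $m+1$ for generic $w$.

Choose $m+1$ coordinates on which the vectors $\hat\beta$ of the terms of $H_\Phi$ still have rank $m+1$. By the Cauchy--Binet formula, the corresponding principal minor of $M$ is
\[
\sum_{\mathcal{B}}\det(\mathcal{B})^2\prod_{\beta\in\mathcal{B}}\eta_\beta w^\beta ,
\]
where $\mathcal{B}$ runs over the bases formed by the restricted vectors. Give the exponents distinct weights by a generic linear function. A finite vector configuration with distinct weights has a unique basis of maximum total weight. The monomial of that basis does not cancel, so the minor is not identically zero. This proves the claim.

\emph{Step 2: a limiting critical value for each face.} For $c\in\R^N$, let $c_\Phi$ be its orthogonal projection on the real affine hull of $\Phi$, and let $d_\Phi=|c-c_\Phi|^2$. Different faces have different affine hulls. By Step 1, we can choose $c$ so that the numbers $d_\Phi$ are distinct and each $c_\Phi$ is a value of $g_\Phi$. Put
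\[
\Psi=\sum_k(g_k-c_k)^2,\qquad\Psi_\Phi=\sum_k(g_{\Phi,k}-c_k)^2 .
\]
Take $w^0$ in the torus with $H_\Phi(w^0)\ne0$ and $g_\Phi(w^0)=c_\Phi$. The derivatives of $g_\Phi$ are parallel to $V_\Phi$, and $c-c_\Phi$ is orthogonal to $V_\Phi$. Hence $\theta\Psi_\Phi(w^0)=0$ and $\Psi_\Phi(w^0)=d_\Phi$.

Choose $\omega\in\R^N$ such that $\omega\cdot\beta$ is maximal on the polytope exactly on $\Phi$. As $t\to\infty$, the polynomial $H(e^{t\omega_1}w_1,\dots,e^{t\omega_N}w_N)$, divided by a suitable constant, converges to $H_\Phi(w)$ coefficient by coefficient. The operators $\theta_k$ commute with this scaling of the variables. So along the points $(e^{t\omega_k}w^0_k)_k$ we have
\[
(\theta\Psi,\Psi)\to(0,d_\Phi).
\]
Let $U=\{w\in(\C^*)^N:H(w)\ne0\}$, and let $Y\subseteq\C^{N+1}$ be the closure of the image of $U$ under $(\theta\Psi,\Psi)$. The image is constructible, so its Zariski and Euclidean closures agree. We have shown that $Y$ meets the line $\{0\}\times\C$ in at least as many points as there are nonempty faces.

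\emph{Step 3: the intersection is finite.} By resolution of singularities \cite{hironaka}, $U$ has a smooth projective compactification $\bar U$ such that $\bar U\setminus U$ is a simple normal crossing divisor and $\Psi$ extends to a morphism $\bar U\to\mathbb{P}^1$. The divisor splits $\bar U$ into finitely many smooth strata, and $\Psi$ has finitely many critical values on each of them.

Let $(0,d)\in Y$. Take a sequence in $U$ along which $(\theta\Psi,\Psi)\to(0,d)$. After passing to a subsequence, it converges to a point $x\in\bar U$, and $\Psi(x)=d$. Choose local coordinates $z_1,\dots,z_N$ at $x$ in which the divisor is $z_1\cdots z_r=0$, where $r=0$ if $x\in U$.

Each $w_k$ has no zero or pole on $U$. Near $x$ it is therefore a nonvanishing holomorphic function times a product of integer powers of $z_1,\dots,z_r$. For $i>r$, the function $w_k^{-1}\partial w_k/\partial z_i$ is then holomorphic at $x$. The chain rule gives
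\[
\frac{\partial\Psi}{\partial z_i}=\sum_k(\theta_k\Psi)\,\frac1{w_k}\frac{\partial w_k}{\partial z_i},
\]
and the right side tends to zero along the sequence. Thus $x$ is a critical point of $\Psi$ on its stratum, and $d$ belongs to a finite set.

\emph{Step 4: the count.} By the Baur--Strassen theorem, $H$ and its gradient can be computed with $3L$ multiplications and divisions. Then $g$ takes $2N$ more, and $\Psi$ takes a further $N$. A second application gives $\Psi$ and its gradient with $9L+9N$, and hence $(\theta\Psi,\Psi)$ with $9L+10N$. By the degree bound, $\deg Y\le2^{9L+10N}$. By Step 3 and B\'ezout's inequality, $Y$ meets the line in at most this many points. With Step 2, the lemma follows. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.
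\bibitem{leroux} C.~Leroux, A.~J.~Raymond, G.~Sarkis, I.~Tal, A.~Vardy, and W.~J.~Gross, ``Hardware implementation of successive cancellation decoders for polar codes,'' arXiv:1111.4362, 2011.
\bibitem{ssc} A.~Alamdar-Yazdi and F.~R.~Kschischang, ``A simplified successive-cancellation decoder for polar codes,'' \emph{IEEE Commun. Lett.}, vol.~15, no.~12, pp.~1378--1380, 2011.
\bibitem{sarkis} G.~Sarkis, P.~Giard, A.~Vardy, C.~Thibeault, and W.~J.~Gross, ``Fast polar decoders: Algorithm and implementation,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, pp.~946--957, 2014.
\bibitem{wang_duursma} H.-P.~Wang and I.~Duursma, ``Log-logarithmic time pruned polar coding,'' arXiv:1905.13340, 2019.
\bibitem{hashemi} S.~A.~Hashemi, M.~Mondelli, A.~Fazeli, A.~Vardy, J.~Cioffi, and A.~Goldsmith, ``Parallelism versus latency in simplified successive-cancellation decoding of polar codes,'' \emph{IEEE Trans. Wireless Commun.}, vol.~21, 2022; arXiv:2012.13378.
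\bibitem{blake} C.~G.~Blake and F.~R.~Kschischang, ``On scaling rules for energy of VLSI polar encoders and decoders,'' arXiv:1602.04034, 2016.
\bibitem{ren} Z.~Ren, C.~Zheng, D.~Li, and Y.~Zhao, ``Successive cancellation decoding for general monotone chain polar codes,'' arXiv:2509.03128, 2025.
\bibitem{wang_li} Q.~Wang and L.~Li, ``On the symmetry of polar codes for symmetric binary-input discrete memoryless channels,'' arXiv:1504.04934, 2015.
\bibitem{jiao} Y.~Jiao, X.~Cheng, Y.~Tang, and M.~Xu, ``On the synthetic channels in polar codes over binary-input discrete memoryless channels,'' arXiv:2506.04163, 2025.
\bibitem{yao_rivest} A.~C.~Yao and R.~L.~Rivest, ``On the polyhedral decision problem,'' \emph{SIAM J. Comput.}, vol.~9, no.~2, pp.~343--347, 1980.
\bibitem{gkv} D.~Grigoriev, M.~Karpinski, and N.~Vorobjov, ``Improved lower bound on testing membership to a polyhedron by algebraic decision trees,'' in \emph{Proc. IEEE FOCS}, 1995.
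\bibitem{edd} J.~Draisma, E.~Horobe\c{t}, G.~Ottaviani, B.~Sturmfels, and R.~R.~Thomas, ``The Euclidean distance degree of an algebraic variety,'' \emph{Found. Comput. Math.}, vol.~16, pp.~99--149, 2016.
\bibitem{kos} K.~Kurdyka, P.~Orro, and S.~Simon, ``Semialgebraic Sard theorem for generalized critical values,'' \emph{J. Differential Geom.}, vol.~56, pp.~67--92, 2000.
\bibitem{hy} P.~Hrube\v{s} and A.~Yehudayoff, ``Shadows of Newton polytopes,'' in \emph{Proc. Computational Complexity Conf.}, 2021, pp.~9:1--9:23.
\bibitem{bcs} P.~B\"urgisser, M.~Clausen, and M.~A.~Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{strassen} V.~Strassen, ``Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten,'' \emph{Numer. Math.}, vol.~20, pp.~238--251, 1973.
\bibitem{baur} W.~Baur and V.~Strassen, ``The complexity of partial derivatives,'' \emph{Theoret. Comput. Sci.}, vol.~22, pp.~317--330, 1983.
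\bibitem{benor} M.~Ben-Or, ``Lower bounds for algebraic computation trees,'' in \emph{Proc. ACM STOC}, 1983, pp.~80--86.
\bibitem{tal_vardy} I.~Tal and A.~Vardy, ``How to construct polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, pp.~6562--6582, 2013.
\bibitem{arikan_telatar} E.~Ar{\i}kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE ISIT}, 2009, pp.~1493--1495.
\bibitem{hironaka} H.~Hironaka, ``Resolution of singularities of an algebraic variety over a field of characteristic zero,'' \emph{Ann. of Math.}, vol.~79, pp.~109--326, 1964.
\end{thebibliography}

\end{document}
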